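# Exactly safe transfer learning to a randomly drawn domain, with minimax rates for compositional domain-varying coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a data-driven transfer estimator can be much more accurate than the target-only estimator when the sources help, and never worse when they do not. We work in the domain-varying coefficient model and average the risk over a random target identifier, whose law is comparable to that of the source identifiers. Each source has at least three times the target sample size $n_0$. The target-only estimator is unbiased and obeys known variance and fourth-moment bounds.

We show that holding out $L$ source domains turns any transfer procedure into one whose mean squared error matrix never exceeds the target-only one, in finite samples and for every measurable coefficient function. For sub-Gaussian estimation errors and bounded coefficients, the cost is a bounded factor plus an additive term $O(e^{-cL})$. In the Gaussian model, the exponential order cannot be improved.

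We then consider coefficients that are deep compositions of Hölder functions, with smallest smoothness-to-dimension ratio $\alpha\ne1/2$. Under sub-Gaussian errors, one safe estimator attains the minimax rate, in the worst case over identifier laws, simultaneously over any countable family of such classes and with no logarithmic loss. For $\alpha>1/2$ this rate has a phase in which transfer can be polynomially better than both target-only and source-only estimation.

## 1 Introduction

Multi-source transfer learning has two aims: to exploit the structure that links the sources to the target, and to do no harm when that structure is absent. Chen and Mukherjee [6] study both in the *domain-varying coefficient model* (DVCM). Domain $k$ has an observed identifier $U_k$, and in the linear case
$$Y_{ki}=X_{ki}^\top\theta(U_k)+\varepsilon_{ki},\qquad k=0,\dots,K.$$
Domain $0$ is the target and has $n_0$ observations. We take $K$ sources with $\bar n$ observations each and write $n=K\bar n$.

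For a $\beta$-smooth function of a scalar identifier with unit spread, the rate in [6] is
$$n_0^{-1}\wedge\max\{n^{-2\beta/(2\beta+1)},\,K^{-2\beta}\}.\tag{1}$$
Their finite-sample guarantee against negative transfer uses an oracle penalty, built from the unknown error matrix of a pilot estimator. Their data-driven version has a rate in probability and presupposes that this matrix is estimated consistently. They leave open whether adaptivity and the phase transitions persist for the multivariate, compositional coefficients that motivate deep learning.

Call an estimator *safe* if its mean squared error matrix is at most that of the target-only estimator for every $\theta$. At a fixed target identifier, a safe estimator cannot improve on the rate $n_0^{-1}$, even when $\theta\equiv0$ (Theorem 3.6(c)). In the DVCM, however, identifiers are drawn from a population. Once the risk includes the draw of the target, the two aims become compatible.

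Throughout, the target and source identifier laws have a density ratio bounded above and below, and $\bar n\ge3n_0$. The target-only estimator is unbiased and satisfies known moment bounds. Our contributions are as follows.

1. **Every procedure can be made safe.** A wrapper that uses $L$ held-out sources makes any procedure safe. It needs no regularity of $\theta$ and no Gaussianity, and it applies to a scalar coefficient. With sub-Gaussian errors, a trained rule of risk $R$ becomes a safe estimator of risk at most
$$R\{1+C(1\wedge n_0R)\}+Ce^{-cL}\big(n_0^{-1}+\mathbb E\|\theta(U_1)\|^2\big).$$
For bounded $\theta$, order $\log n$ held-out domains make the remainder $O(1/n)$.

2. **The price has the right form.** In the Gaussian model, every safe estimator has risk at least $e^{-CK}/n_0$ at $\theta\equiv0$. When $\bar n=3n_0$, order $\log n_0$ sources are also necessary to preserve the gains of arbitrary procedures on bounded coefficients.

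3. **The phase diagram for compositional coefficients.** Let $\alpha\ne1/2$ be the smallest ratio of smoothness to number of inputs among the components. With sub-Gaussian errors, the minimax rate in the worst case over identifier laws is
$$\psi=n_0^{-1}\wedge\max\Big\{n^{-\frac{2\alpha}{2\alpha+1}},\ K^{-2\alpha},\ \frac1{n_0}\cdot\frac{n_0^{1/(2\alpha)}}{K}\Big\}.\tag{2}$$
One safe estimator attains it over any prescribed countable family of classes. The last term has no counterpart in (1). It is also necessary for uniform identifiers in the range given in Theorem 3.8(c).

Section 2 describes the estimators, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

**Positioning in the existing literature.** The closest safety result is due to Ignatiadis and Wager [11], who apply James–Stein shrinkage [12] to the residuals of a black-box predictor across $K$ units. They obtain exact dominance for Gaussian errors with a common known variance. Their efficiency bounds have remainders of order $K^{-1}$, or $K^{-1/2}$ without Gaussianity. Our result gives exact matrix dominance with unknown, heterogeneous, non-Gaussian errors. It covers rules that also use the target data, and its remainder is exponentially small.

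Dominance under moment conditions goes back to Brown [4] and Shinozaki [17]. Limiting the distance to the unbiased estimator is an idea of Efron and Morris [8]. Bousquet et al. [3] give a black-box conversion with an exact guarantee in expectation for a different property, monotonicity of learning curves. For fixed domains, Wang and Lin [19] study safe shrinkage and Chakraborty and Maity [5] study the cost of adaptation. Our lower bounds on safety use the methods of Blyth [2] and of Brown and Low [14].

Compositional regression is treated in [13, 16], and transfer with compositional functions of the covariates in [15]. Rates that track a vanishing noise level are known for Besov classes [7]. Grohs and Voigtlaender [10] showed that narrow bumps limit the rates obtainable from point samples of network classes, and our lower bound builds on that idea. What is new in (2) is the sharp interaction with the target sample. Gains over both single-sample rates were found in a different transfer model in [20]. Our rate-optimal rule uses complexity penalties [1] and progressive mixtures [9].

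**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_P^2=\int\|\theta\|^2dP$. The projection of $a$ onto the closed ball with center $z$ and radius $\rho$ is $\Pi(a;z,\rho)$. We set
$$M(\hat\theta)=\mathbb E\big[(\hat\theta-\theta(U_0))(\hat\theta-\theta(U_0))^\top\big],\qquad R(\hat\theta)=\operatorname{tr}M(\hat\theta),$$
where the expectation includes $U_0$. We write $R_\theta$ to display the true coefficient. Positive constants $c,C$ may change between lines. They depend only on the constant $\kappa$ of Section 3 and, in Theorem 3.8, on the function class.

## 2 Methodology

Let $Z(\mathcal D)\in\mathbb R^p$ be the baseline estimator computed from a sample $\mathcal D$, for example least squares. The target-only estimator is $Z_0=Z(\mathcal D_0)$.

From source $k$ we take three disjoint blocks $\mathcal D_k,\mathcal D_k',\mathcal D_k''$ of size $n_0$, with baseline estimates $Z_k,Z_k',Z_k''$. The estimate from the whole source is $\bar Z_k$.

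### 2.1 Making a procedure safe

A *rule* is a measurable map $\tilde\theta(u,\mathcal D)\in\mathbb R^p$. It may have been trained in any way on the sources that are not held out. Its risk $R(\tilde\theta)$ is that of $\tilde\theta(U_0,\mathcal D_0)$.

We hold out sources $1,\dots,L$. The construction uses $x=1/(128\kappa^2)$ and constants $m,J_1,c_1,c_2,L_0$, which depend only on $\kappa$ and are chosen in Appendix B.1. If $L<L_0$, we return $Z_0$. Otherwise put $J_2=c_1L$.

**Step I: Candidates.** Define
$$\hat\theta_{\rm JS}=\Big(1-\frac1{m+n_0\sum_{k=0}^m\|Z_k\|^2}\Big)Z_0,\qquad \hat\theta_J=\Pi\big(\tilde\theta(U_0,\mathcal D_0);Z_0,\sqrt{J/n_0}\big).$$

**Step II: Validation.** Each source in $\mathcal V=\{2m+2,\dots,L\}$ plays the role of a target. Put
$$a_k=\tilde\theta(U_k,\mathcal D_k),\qquad V_k=n_0(Z_k'-a_k)^\top(Z_k''-a_k).$$
Let $T(J)$ be the average over $\mathcal V$ of the $V_k$, each clipped to $[-J,J]$. Define the events
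$$\mathcal E_2=\{T(J_1)\le x/16,\ T(J_2)\le x\},\qquad \mathcal E_1=\{T(J_1)\le x\}\setminus\mathcal E_2,$$
$$\mathcal G=\{1+n_0\|Z_k\|^2\le e^{c_2L}\text{ for all }m<k\le2m+1\}.$$

**Step III: Selection.** Return
$$\hat\theta_{\rm safe}=\begin{cases}\hat\theta_{J_2}&\text{on }\mathcal G\cap\mathcal E_2,\\ \hat\theta_{J_1}&\text{on }\mathcal G\cap\mathcal E_1,\\ \hat\theta_{\rm JS}&\text{otherwise.}\end{cases}$$

Validation sometimes accepts a bad rule, and an exact guarantee has to pay for these errors. There are two kinds.

- A rule that is bad on a fixed fraction of domains is accepted with exponentially small probability. The small gain of $\hat\theta_{\rm JS}$ pays for this. That gain shrinks as $\theta$ grows, and $\mathcal G$ makes the acceptance probability shrink with it.
- A rule that is very bad on rare domains can be accepted with constant probability. The gain of $\hat\theta_{J_1}$ on the other domains pays for this.

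### 2.2 A rate-optimal rule

Fix a countable dictionary $\mathcal F$ of measurable functions from identifiers to $\mathbb R^p$, with weights $\Delta$ satisfying $\sum_{f}e^{-\Delta(f)}\le1$. Assume $K\ge3$. Take disjoint groups $\mathcal I_1,\mathcal I_2$ of $N=\lfloor K/3\rfloor$ sources and hold out the rest. Put $s_j=2^{-j}n_0^{-1/2}$ and $\eta=1/(4\kappa)$.

**Step I: Multiscale initialization.** Compute
$$\hat f\in\arg\min_{f\in\mathcal F}\Big\{\eta\bar n\sum_{k\in\mathcal I_1}\|\bar Z_k-f(U_k)\|^2+\Delta(f)\Big\},$$
$$\hat f_j\in\arg\min_{f\in\mathcal F}\Big\{\#\{k\in\mathcal I_1:\|f(U_k)-\hat f(U_k)\|>2s_j\}+\Delta(f)\Big\},\qquad j\ge0.$$
The minima exist because sublevel sets of $\Delta$ are finite. Set $h_0=\hat f_0$ and $h_j(u)=\Pi(\hat f_j(u);h_{j-1}(u),6s_j)$. The increments are summable, and the pilot is $h=\lim_jh_j$.

**Step II: Fine-tuning.** Each $f\in\mathcal F$ proposes a corrected pilot $g_f(u)=\Pi(h(u);f(u),s_0)$. List $\mathcal I_2$ as $k_1,\dots,k_N$, and define probability weights on $\mathcal F$ by
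$$\nu_i(f)\propto\exp\Big\{-\Delta(f)-\eta n_0\sum_{l<i}\|Z_{k_l}-g_f(U_{k_l})\|^2\Big\}.$$
The rule is $\tilde\theta_{\mathcal F}=N^{-1}\sum_{i=1}^N\tilde\theta_i$, where
$$\tilde\theta_i(u,\mathcal D)=\frac{\sum_fg_f(u)\,\nu_i(f)\,e^{-\eta n_0\|Z(\mathcal D)-g_f(u)\|^2}}{\sum_f\nu_i(f)\,e^{-\eta n_0\|Z(\mathcal D)-g_f(u)\|^2}}.$$
We write $\hat\theta_{\rm TL}$ for the result of applying Section 2.1 to $\tilde\theta_{\mathcal F}$.

## 3 Theoretical Analysis

Identifiers take values in an arbitrary measurable space, and $\theta$ is any measurable function. The constant $\kappa\ge1$ is known. The distributions below are not.

**Assumption 3.1 (Sampling of domains).** The domains are independent and the sources are identically distributed. We have $U_k\sim P$ for $k\ge1$ and $U_0\sim P_0$, with $\kappa^{-1}P\le P_0\le\kappa P$. Given $U_0=u$, the target sample has law $Q_u$. Each source has $\bar n\ge3n_0$ observations, and given $U_k=u$ its three blocks are i.i.d. with law $Q_u$.

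**Assumption 3.2 (Baseline).** Under every $Q_u$, the error $\xi=\sqrt{n_0}(Z-\theta(u))$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top\succeq\kappa^{-1}I,\qquad\mathbb E\|\xi\|^4\le\kappa^2.$$

**Assumption 3.3 (Sub-Gaussian errors).** Under every $Q_u$, we have $\mathbb Ee^{v^\top\xi}\le e^{\kappa\|v\|^2/2}$ for all $v$. The same holds for $\sqrt{\bar n}(\bar Z_k-\theta(U_k))$ given $U_k$.

**Discussion of the assumptions.** Covariate and noise distributions may vary with $u$. Least squares in the linear DVCM satisfies Assumption 3.2 if, uniformly in $u$:

- the covariates are bounded;
- the errors are conditionally independent and centered, with variances bounded below and fourth moments bounded above;
- the inverse of the normalized Gram matrix has a bounded second moment.

Assumption 3.3 holds for sub-Gaussian noise and well-conditioned Gram matrices. It is not needed for safety.

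Lower bounds are proved in the *Gaussian model*, where each observation is $\mathcal N(\theta(U_k),I_p)$ and $Z$ is the sample mean. This is a linear DVCM with orthogonal design, counting $p$ rows as one observation.

### 3.1 Exact safety and its price

**Theorem 3.4.** Let Assumptions 3.1 and 3.2 hold, and let $\tilde\theta$ be any fixed rule.

(a) For every $\theta$,
$$M(\hat\theta_{\rm safe})\preceq M(Z_0).$$
The inequality is strict if $L\ge L_0$.

(b) If Assumption 3.3 also holds, then
$$R(\hat\theta_{\rm safe})\le R(\tilde\theta)\big\{1+C\big(1\wedge n_0R(\tilde\theta)\big)\big\}+Ce^{-cL}\big(n_0^{-1}+\|\theta\|_P^2\big).$$

Part (a) protects every linear contrast of $\theta(U_0)$. In part (b), the leading factor tends to one whenever the rule improves on the target-only rate. Conditioning on the training sources gives the following.

**Corollary 3.5.** Under Assumptions 3.1–3.3, let $\tilde\theta$ be any estimator based on the target and $K-L$ sources. Its wrapped version is safe and has risk at most $CR(\tilde\theta)+Ce^{-cL}(n_0^{-1}+\|\theta\|_P^2)$.

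This applies to the data-driven estimator of [6] and to any fine-tuned network. The next theorem shows that both parts of the remainder are needed, and that the target has to be random.

**Theorem 3.6.** Consider the Gaussian model with $p=1$, $K\ge1$ and $P$ uniform on $[0,1]$. Let $A\ge1$.

(a) Let $P_0=P$. If $R_\theta(\hat\theta)\le A/n_0$ for all bounded measurable $\theta$, then $R_0(\hat\theta)\ge e^{-CAK}/n_0$, however large $\bar n$ is.

(b) Let $P_0=P$ and $\bar n=3n_0$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, whenever $K\le c_\varepsilon\log n_0$, some rule $\tilde\theta$ has the following property. For every safe $\hat\theta$ there is a $\theta$ with $|\theta|\le1$ and
$$R_\theta(\tilde\theta)\le\frac\varepsilon{n_0},\qquad R_\theta(\hat\theta)\ge\frac1{40n_0}.$$

(c) Let $P_0$ be a point mass. If $R_\theta(\hat\theta)\le A/n_0$ for all infinitely differentiable $\theta$, then $R_0(\hat\theta)\ge e^{-CA}/n_0$, however large $K$ and $\bar n$ are.

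### 3.2 Minimax rates for compositional coefficients

Define the description length of $\theta$ at accuracy $s$, with $\inf\emptyset=\infty$, by
$$H_\theta(s)=\inf\Big\{\Delta(f):f\in\mathcal F,\ \sup_u\|f(u)-\theta(u)\|\le s\Big\}.$$

**Theorem 3.7.** Under Assumptions 3.1–3.3, $\hat\theta_{\rm TL}$ is safe, and for every $\theta$,
$$R(\hat\theta_{\rm TL})\le C\inf_{j\ge0}\Big\{s_j^2+\frac{H_\theta(s_j)}n+\frac1K\sum_{i=0}^js_i^2H_\theta(s_i)\Big\}+Ce^{-cK}\big(n_0^{-1}+\|\theta\|_P^2\big).$$

The sum is the cost of seeing only $K$ identifiers. It involves no scale coarser than $n_0^{-1/2}$, because the target sample corrects larger errors.

For $\beta\ge1$, let $\mathcal H(\beta,t,B)$ be the Hölder ball on $\mathbb R^t$. Its members have all derivatives of order at most $l=\lceil\beta\rceil-1$ bounded by $B$, and those of order $l$ are $(\beta-l)$-Hölder with constant $B$.

Fix a finite nonempty set $\mathcal T\subset[1,\infty)\times\{1,\dots,d\}$. A *circuit* on $[0,1]^d$ is a list of nodes, each acting on the coordinates and on earlier nodes. A node is one of the following:

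- a function in $\mathcal H(\beta,t,B)$ of $t$ of these inputs, with $(\beta,t)\in\mathcal T$;
- an affine function with coefficients in $[-1,1]$, optionally followed by a ReLU.

For $S\ge2$, the class $\mathcal C=\mathcal C(\mathcal T,S,B)$ consists of all $\theta$ whose coordinates are each computed by a circuit with at most $S$ nodes. These are hierarchical composition models as in [13], with ReLU neurons also allowed. Put $\alpha=\min_{\mathcal T}\beta/t$, let $(\beta,t)$ attain the minimum, and set $d_*=d-t+1/\alpha$.

**Theorem 3.8.** Let $\alpha\ne1/2$ and $K\ge3$, and let $\psi$ be as in (2).

(a) Fix $d$ and a countable family of classes $\mathcal C$, such as all those with rational parameters. There is one dictionary such that, under Assumptions 3.1–3.3, the safe estimator $\hat\theta_{\rm TL}$ satisfies $\sup_{\theta\in\mathcal C}R_\theta(\hat\theta_{\rm TL})\le C\psi$ for each class in the family and every $P$.

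The remaining parts concern the Gaussian model with $P_0=P$ known.

(b) For all sample sizes, there is a $P$ with density at most $2$ such that $\inf_{\hat\theta}\sup_{\theta\in\mathcal C}R_\theta(\hat\theta)\ge c\psi$. The infimum includes unsafe estimators.

(c) In (b), $P$ can be taken uniform if $\alpha<1/2$, or if $d>t$ and $K\le n_0^{d_*/2}$.

(d) If $P$ is uniform and $d>t$, every estimator that uses only $U_0$ and the sources has maximal risk at least $cK^{-(d-t+2)/d_*}$ over $\mathcal C$.

**Remark 3.9.** Let $N_0=n_0^{1/(2\alpha)}$, the number of parameters of $\theta$ at the resolution of the target sample. For $K\ge N_0$, the terms of (2) that involve $K$ alone combine to $n_0^{-1}(N_0/K)^{1\wedge2\alpha}$. Thus the form of (1) persists for $\alpha<1/2$. For $\alpha>1/2$, the term $K^{-2\alpha}$ is replaced by the target-only risk times the fraction $N_0/K$ of domains that the sources leave unresolved.

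For example, take Lipschitz univariate components, uniform identifiers on $[0,1]^{10}$, $n_0=K$ and $\bar n=3K^2$. The target-only rate is $K^{-1}$, and the source-only rate is no faster than $K^{-11/10}$. The minimax transfer rate is $K^{-3/2}$, whereas (1) would suggest $K^{-2}$. Tracking the better of the two baselines is therefore polynomially suboptimal here.

## 4 Conclusion and future work

Under Assumptions 3.1–3.3, exact protection against negative transfer can be added to any procedure after training. For bounded coefficients, logarithmically many held-out domains suffice to preserve any polynomial rate. Several questions remain.

1. **Biased baselines.** The gain of $\hat\theta_{\rm JS}$ relies on unbiasedness. Maximum likelihood in a generalized linear model is not covered.
2. **The remaining rates.** We do not determine the exact rate at $\alpha=1/2$. Nor do we determine it for uniform identifiers outside the range of Theorem 3.8(c).
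3. **Computation.** The wrapper needs at most $L+1$ evaluations of the rule, but its constants are conservative. The dictionary rule is not computationally efficient. We have not studied either numerically.

# Appendix

In Lemmas A.1 and A.2, their proofs, and Sections B.1 and B.2, we multiply $\theta$ and all estimators by $\sqrt{n_0}$. In these *normalized units*, $Z_0=\theta(U_0)+\xi$. We write $\bar{\mathbb E}$ for expectation when $U_0$ has law $P$. For nonnegative variables, $\mathbb E$ and $\bar{\mathbb E}$ differ by a factor of at most $\kappa$.

## A Auxiliary lemmas

**Lemma A.1.** Under Assumptions 3.1 and 3.2, there are $m\ge1$ and $c_3\in(0,1/(2\kappa)]$, depending only on $\kappa$, such that
$$M(\hat\theta_{\rm JS})\preceq M(Z_0)-c_3q^{m+1}I,\qquad q=\mathbb E(1+\|Z_1\|^2)^{-1}\in(0,1].$$

**Lemma A.2.** Let Assumptions 3.1 and 3.2 hold and $|\mathcal V|\ge L/2$. Put $\delta_k=\|a_k-\theta(U_k)\|^2$ and $\mu(J)=\mathbb E(\delta_k\wedge J)$. For each $y\in(0,1]$ there is $J_*(y,\kappa)$ such that, for $J\ge J_*$:

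(a) if $\mu(J)\ge4y$, then $\mathbb P(T(J)\le y)\le e^{-cL\mu(J)/J}$;

(b) if $\mu(J)\le y/4$, then $\mathbb P(T(J)>y)\le e^{-cLy/J}$.

**Lemma A.3.** Under Assumptions 3.1 and 3.3, for every $j\ge0$,
$$\mathbb E\int\big(\|h-\theta\|\wedge2s_0\big)^2dP\le C\Big\{s_j^2+\frac{H_\theta(s_j)}n+\frac1K\sum_{i=0}^js_i^2H_\theta(s_i)\Big\}.$$

**Lemma A.4.** Consider the Gaussian model with $P_0=P$. Let finitely many functions $\phi_i$, bounded in absolute value by $\epsilon$, vanish outside disjoint sets of $P$-measure at most $\lambda\le1/2$. Suppose that
$$n_0\epsilon^2\le1,\qquad K\lambda(1\wedge\bar n\epsilon^2)\le1.$$
Then every estimator has risk at least $c\sum_i\int\phi_i^2dP$ at some $\theta=(\sum_i\omega_i\phi_i,0,\dots,0)$ with $\omega_i\in\{0,1\}$. The condition on $n_0$ can be dropped for estimators that do not use $\mathcal D_0$.

## B Proofs of main theorems

### B.1 Proof of Theorem 3.4

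For $L<L_0$, part (a) is trivial and part (b) holds by enlarging $C$. Take $m$ from Lemma A.1. Choose $J_1\ge16\kappa^2/x$ so large that Lemma A.2 applies with $y=x$ and with $y=x/16$. We then choose $c_1$, $c_2$ and $L_0$, in this order. In particular, $L\ge L_0$ will ensure $J_2\ge J_1$ and $|\mathcal V|\ge L/2$.

**Risk of the projections.** If $\|\xi\|^2\le J$, the ball that defines $\hat\theta_J$ contains $\theta(U_0)$. The error of $\hat\theta_J$ is then at most $\|\tilde\theta-\theta(U_0)\|\wedge2\sqrt J$. Otherwise the error is at most $2\|\xi\|$. Hence
$$R(\hat\theta_J)\le\min\{R(\tilde\theta),4\kappa\mu(J)\}+4\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|^2>J\}\big].\tag{3}$$
For $J\ge J_1$, the last term is at most $4\kappa^2/J\le x/4$, so
$$R(\hat\theta_J)\le8\kappa\max\{\mu(J),4x\}.\tag{4}$$
When $\mu(J)\le4x$, the right side equals $1/(4\kappa)$.

**The cost of false acceptance.** Write $w_i=\mathbb P(\mathcal E_i)$, $R_i=R(\hat\theta_{J_i})$ and $\mu_i=\mu(J_i)$. By (4), $R_i\le CL$. We claim that
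$$\Xi:=\sum_{i=1}^2w_i\Big(R_i-\frac1{2\kappa}\Big)\le CLe^{-c_4L},\tag{5}$$
where $c_4>0$ does not depend on $c_2$.

*Case 1: $\mu_1>4x$.* Lemma A.2(a) with $y=x$ gives $w_1+w_2\le e^{-cL}$.

*Case 2: $x/4<\mu_1\le4x$.* The first summand is nonpositive by (4). Lemma A.2(a) with $y=x/16$ gives $w_2\le e^{-cL}$.

*Case 3: $\mu_1\le x/4$.* If $\mu_2\le4x$, both summands are nonpositive. Otherwise Lemma A.2(a) gives
$$w_2\le e^{-c\mu_2/c_1}\le\frac{c_1}{c\mu_2}.$$
By (4), we can fix $c_1\le x/32$ so small that $w_2\le1/4$ and $w_2R_2\le1/(8\kappa)$. Lemma A.2(b) gives $w_1+w_2\ge3/4$ for large $L$, so $w_1\ge1/2$. The first summand is then at most $-1/(8\kappa)$, and $\Xi\le0$.

This proves (5).

**Part (a).** Put $g=\mathbb P(\mathcal G)$ and $w=w_1+w_2$. Markov's inequality applied to $(1+\|Z_k\|^2)^{-1}$ gives $g\le(e^{c_2L}q)^{m+1}$.

The event $\mathcal G$, the validation statistics and the candidates use disjoint sets of domains, so they are independent. Also $M(\hat\theta_{J_i})\preceq R_iI$ and $M(Z_0)\succeq\kappa^{-1}I$. By Lemma A.1, for every unit vector $v$,
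$$\begin{aligned}v^\top\{M(\hat\theta_{\rm safe})-M(Z_0)\}v&\le g\Xi-\frac{gw}{2\kappa}-(1-gw)c_3q^{m+1}\\&\le q^{m+1}\big\{CLe^{(m+1)c_2L-c_4L}-c_3\big\}.\end{aligned}$$
The second line uses $c_3q^{m+1}\le1/(2\kappa)$. Take $c_2=c_4/(2m+2)$. The right side is negative once $L_0$ is large enough, and this $L_0$ does not depend on $\theta$.

**Part (b).** The risks of $\hat\theta_{J_1}$ and $\hat\theta_{\rm JS}$ are bounded by constants. By independence, (3) and the sub-Gaussian tail of $\xi$,
$$R(\hat\theta_{\rm safe})\le R(\tilde\theta)+Ce^{-cL}+C\mathbb P(\mathcal G^c)+C\mathbb P(\mathcal E_2^c).$$
Markov's inequality gives $\mathbb P(\mathcal G^c)\le(m+1)(1+\kappa+\|\theta\|_P^2)e^{-c_2L}$. Put $\mu=\mathbb E\delta_k\le\kappa R(\tilde\theta)$. It remains to show that
$$\mathbb P(\mathcal E_2^c)\le C(\mu^2\wedge1)+Ce^{-cL}.\tag{6}$$
We may assume $\mu\le x/64$, since (6) is trivial otherwise.

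Let $\xi_k',\xi_k''$ be the errors of $Z_k',Z_k''$. Since $V_k\le2\delta_k+\|\xi_k'\|^2+\|\xi_k''\|^2$,
$$T(J_2)\le T(J_1)+\frac2{|\mathcal V|}\sum_{k\in\mathcal V}(\delta_k\wedge J_2)+\frac1{|\mathcal V|}\sum_{k\in\mathcal V}\big(\|\xi_k'\|^2+\|\xi_k''\|^2-J_1\big)_+.$$
We bound the three terms in turn.

- By Lemma A.2(b), the first exceeds $x/16$ with probability at most $e^{-cL}$.
- By the Chernoff bound for variables in $[0,J_2]$, the second exceeds $x/4$ with probability at most $(8e\mu/x)^{x|\mathcal V|/(8J_2)}$. The base is below one and the exponent is at least two, so this is at most $C\mu^2$.
- The third is an average of sub-exponential variables with mean at most $4\kappa^2/J_1\le x/4$. It exceeds $x/2$ with probability at most $e^{-cL}$.

If none of these events occurs, then $\mathcal E_2$ holds. This proves (6). Since $\mu^2\wedge1\le\mu(1\wedge\mu)$, undoing the normalization gives (b). ∎

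### B.2 Proof of Theorem 3.6

**Parts (a) and (c).** Let $I\subset[0,1]$ be an interval of length $1/(K+1)$. In (c), choose it as a relative neighborhood of the target point $u_0$. Let $F$ be the event that $U_0\in I$ and no source identifier lies in $I$. Then $\mathbb P(F)\ge1/(e(K+1))$ in (a), and $\mathbb P(F)\ge1/e$ in (c).

Put $a=\sqrt{8A/\mathbb P(F)}$. In (a) take $\theta=a\mathbf 1_I$. In (c) take a smooth $\theta$ supported in $I$ with $\theta(u_0)=a$. The assumed risk bound and Markov's inequality give $\mathbb P_\theta(\hat\theta>a/2\mid F)\ge1/2$.

Given $F$, the laws under $\theta$ and under $0$ differ only in the target mean. Their likelihood ratio has second moment $e^{a^2}$. By Cauchy–Schwarz, the same event has conditional probability at least $e^{-a^2}/4$ under $0$. Therefore
$$R_0(\hat\theta)\ge\mathbb P(F)\,\frac{a^2}{16}\,e^{-a^2}=\frac A2e^{-8A/\mathbb P(F)},$$
which proves both parts.

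**Part (b).** Put $b=\sqrt{n_0}$. Split $[0,1]$ into equal cells, and give $\theta$ independent values on the cells, with density $b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$. Let $F$ be the event that no source shares the target's cell. Take so many cells that $1/\mathbb P(F)\le1+b^{-2}$.

Given $F$, the target's parameter and sample are independent of the identifiers and the source data. Hence the conditional mean of $\xi$ given all the data is $-f'(Z_0)/f(Z_0)$, where $f$ is the marginal density of $Z_0$. Its second moment is at most $\pi^2/b^2$, because convolution does not increase Fisher information.

Let $\zeta=\hat\theta-Z_0$ and $\sigma^2=\mathbb E[\zeta^2\mid F]$, averaged over the prior. Safety and Cauchy–Schwarz give
$$1+\sigma^2-2\pi\sigma/b\le\mathbb E[(\xi+\zeta)^2\mid F]\le1+b^{-2}.$$
So $\sigma\le7/b$, and $\mathbb P(|\zeta|>1/2\mid F)\le(14/b)^2$.

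Let $\Lambda=\sqrt{48/\varepsilon}$, and let $\theta'$ be $\theta$ rounded toward zero to the lattice $\Lambda\mathbb Z$. Given $F$, the likelihood ratio of $\theta'$ to $\theta$ has second moment at most $e^{\Lambda^2(1+3K)}$. Apply Cauchy–Schwarz for each $\theta$ and average over the prior. On average under $\theta'$,
$$\mathbb P(|\zeta|>1/2\mid F)\le14e^{2\Lambda^2K}/b\le1/10,$$
provided $c_\varepsilon$ is small.

Since $\mathbb P(|\xi|>1\mid F)>0.3$, the error of $\hat\theta$ exceeds $1/2$ with average conditional probability at least $1/5$. Thus some $\theta'$ has $R_{\theta'}(\hat\theta)\ge\mathbb P(F)/20\ge1/40$.

Finally, let $\tilde\theta$ round $Z_0$ to the nearest lattice point. At every $\theta'$ its risk is at most $4\mathbb E[\xi^2\mathbf 1\{|\xi|\ge\Lambda/2\}]\le48/\Lambda^2=\varepsilon$. ∎

### B.3 Proof of Theorem 3.7

By Corollary 3.5, it suffices to bound $R(\tilde\theta_{\mathcal F})$. Condition on the sources in $\mathcal I_1$. Write
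$$b_i(f)=\sqrt{n_0}(g_f-\theta)(U_{k_i}),\qquad\xi_i=\sqrt{n_0}(Z_{k_i}-\theta(U_{k_i})),\qquad\ell_i(f)=\|b_i(f)\|^2-2\xi_i^\top b_i(f).$$
Then $\nu_{i+1}\propto\nu_ie^{-\eta\ell_i}$. Define
$$G_i=\sum_f\nu_i(f)e^{-\eta\ell_i(f)},\qquad S_i=\sum_f\nu_i(f)e^{-\eta\ell_i(f)+\eta\|b_i(f)\|^2/2}.$$
Since $2\eta^2\kappa=\eta/2$, Assumption 3.3 gives $\mathbb ES_i\le1$. Jensen's inequality under $\nu_{i+1}$ gives
$$\frac{\eta n_0}2\|\tilde\theta_i(U_{k_i},\mathcal D_{k_i})-\theta(U_{k_i})\|^2\le\log\frac{S_i}{G_i}\le S_i-1-\log G_i.$$
The product of the $G_i$ telescopes, and $\nu_1(f)\ge e^{-\Delta(f)}$. So for every $f^*\in\mathcal F$,
$$-\sum_i\log G_i\le\Delta(f^*)+\eta\sum_i\ell_i(f^*).$$
The rule $\tilde\theta_i$ is independent of source $k_i$. Under $\bar{\mathbb E}$, the pair $(U_0,\mathcal D_0)$ has the same law as $(U_{k_i},\mathcal D_{k_i})$. Summing over $i$, taking expectations and using convexity, we obtain
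$$R(\tilde\theta_{\mathcal F})\le\kappa\Big\{\frac{2s_0^2\Delta(f^*)}{\eta N}+2\mathbb E\|g_{f^*}-\theta\|_P^2\Big\}.$$

Choose $f^*$ attaining $H_\theta(s_0)$. If there is none, the theorem is trivial. The ball that defines $g_{f^*}(u)$ contains $\theta(u)$, so $\|g_{f^*}-\theta\|\le\|h-\theta\|\wedge2s_0$ pointwise. Lemma A.3 completes the proof. ∎

### B.4 Proof of Theorem 3.8

**Upper bound.** There are finitely many wirings of a circuit. All node values are uniformly bounded, and all nodes are uniformly Lipschitz in their inputs. So changing every weight by at most $s$, and every Hölder function by at most $s$ on a fixed cube containing its inputs, changes the output by at most $Cs$.

On a fixed cube, the logarithm of the sup-norm $s$-covering number of $\mathcal H(\beta,t,B)$ is at most $Cs^{-t/\beta}$ [18, Theorem 2.7.1]. The same quantity for $\mathcal C$ is therefore at most $Cs^{-1/\alpha}$ for $s\le1$.

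For the $i$th class, $i\ge1$, and each $j\ge0$, take a minimal $2^{-j}$-net $\mathcal N_{ij}$. Give its members the weight $\Delta=\log|\mathcal N_{ij}|+i+j+1$. Then $\sum e^{-\Delta}\le1$, and $H_\theta(s)\le Cs^{-1/\alpha}$ on each class.

Let $\epsilon=\max\{n^{-\alpha/(2\alpha+1)},K^{-\alpha}\}$. If $\epsilon\ge s_0$, safety gives $R\le\kappa/n_0=\kappa\psi$. Otherwise choose $j$ with $s_j\le\epsilon<2s_j$ in Theorem 3.7. The first two terms and the exponential remainder are at most $C\epsilon^2$. The sum is geometric:
$$\frac1K\sum_{i\le j}s_i^{2-1/\alpha}\le\begin{cases}C\epsilon^{2-1/\alpha}/K\le C\epsilon^2,&\alpha<1/2,\\ Cn_0^{1/(2\alpha)-1}/K,&\alpha>1/2.\end{cases}$$
Together with safety, this proves (a).

**Lower bounds.** Fix a smooth function with values in $[0,1]$, supported in $(0,1)^t$ and equal to one on $[1/4,3/4]^t$. For an even integer $l\ge2$, rescale it to each of the $l^t$ grid cells in the coordinates $(u_1,\dots,u_t)$, and multiply by $\epsilon=c_0l^{-\beta}$. Call the resulting functions $\phi_i$. For a small constant $c_0\le1$, all their subset sums lie in $\mathcal H(\beta,t,B)$.

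*Step 1.* Let $P$ be uniform, and let $l$ be the smallest even integer at least
$$\max\{n_0^{1/(2\beta)},\ K^{1/t}\wedge n^{1/(2\beta+t)}\}.$$
Lemma A.4 applies with $\lambda=l^{-t}$ and gives the lower bound
$$c\big(n_0^{-1}\wedge\max\{n^{-2\alpha/(2\alpha+1)},K^{-2\alpha}\}\big).$$
Put $\rho=n_0^{1/(2\alpha)}/K$. If $\rho\ge1$ or $\alpha<1/2$, this bound is $c\psi$. It remains to prove the bound $c\rho/n_0$ when $\rho\le1$. From now on, $l$ is the smallest even integer at least $n_0^{1/(2\beta)}$. Then $\epsilon^2\asymp1/n_0$, $n_0\epsilon^2\le1$ and $\rho l^{-t}\le1/K$.

*Step 2.* Let $P$ have density $\rho$ on $\{u_1\le1/2\}$ and $2-\rho$ elsewhere. Keep the $\phi_i$ supported in the first half. Lemma A.4 with $\lambda=\rho l^{-t}$ gives $c\rho/n_0$. Whichever of the two laws gives the larger bound proves (b).

*Step 3.* Let $P$ be uniform and $d>t$. Put $b=\rho^{1/(d-t)}\le1$. The condition $K\le n_0^{d_*/2}$ is equivalent to $b\ge n_0^{-1/2}$, so it implies $\epsilon/b\le1$. Define
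$$\tilde\phi_i(u)=\Big(\phi_i(u)-\frac\epsilon b\sum_{j>t}u_j\Big)_+.$$
The $\phi_i$ have disjoint supports, so
$$\sum_i\omega_i\tilde\phi_i=\Big(\sum_i\omega_i\phi_i-\frac\epsilon b\sum_{j>t}u_j\Big)_+,$$
which is a circuit with two nodes.

Each $\tilde\phi_i$ vanishes outside its cell times $[0,b]^{d-t}$, a set of volume $\rho l^{-t}$. It is at least $\epsilon/2$ on a fixed fraction of that set. Lemma A.4 again gives $c\rho/n_0$, which proves (c).

*Step 4.* For estimators that ignore $\mathcal D_0$, repeat Step 3 with $K^{2/d_*}$ in place of $n_0$. Then $\rho=K^{-(d-t)/d_*}$, and the bound is $cK^{-(d-t+2)/d_*}$. This proves (d). ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma A.1

Write $r=\theta(U_0)$ and
$$A=m+\sum_{k=1}^m\|Z_k\|^2,\qquad D=A+\|Z_0\|^2,\qquad D_r=A+\|r\|^2,\qquad W=2(1+\|\xi\|^2).$$
Since $A\ge1$,
$$W^{-1}\le D/D_r\le W,\qquad1+\|r\|^2\le W(1+\|Z_0\|^2).\tag{7}$$
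The map $z\mapsto z/(A+z)$ is increasing, so $\|Z_0\|^2/D\le2(\|r\|^2+\|\xi\|^2)/D_r$. With (7), this gives
$$\frac{\|r\|^2\vee\|Z_0\|^2}D\le\frac{W(1+\|r\|^2)}{D_r}.\tag{8}$$

Fix a unit vector $v$ and condition on $(U_0,A)$. Since $\mathbb E\xi=0$, the excess squared error of $\hat\theta_{\rm JS}=Z_0-Z_0/D$ in direction $v$ has conditional mean
$$-2\mathbb E\frac{(v^\top\xi)^2}D-2(v^\top r)\,\mathbb E\Big[v^\top\xi\Big(\frac1D-\frac1{D_r}\Big)\Big]+\mathbb E\frac{(v^\top Z_0)^2}{D^2}.$$
By (7) and Cauchy–Schwarz,
$$\mathbb E\frac{(v^\top\xi)^2}D\ge\frac{\kappa^{-2}}{D_r\,\mathbb E[\|\xi\|^2W]}\ge\frac c{D_r}.$$
Next, $|D-D_r|\le\|\xi\|(\|r\|+\|Z_0\|)$. By (7) and (8), the other two terms sum to at most
$$\big(4\mathbb E[\|\xi\|^2W]+\mathbb EW^2\big)\frac{1+\|r\|^2}{D_r^2}\le C\,\frac{1+\|r\|^2}{D_r^2}.$$
Only fourth moments have been used. Also, (7) and Jensen's inequality give
$$\mathbb E\frac1D\le\frac{\mathbb EW}{D_r},\qquad\mathbb E\frac{1+\|Z_0\|^2}{D^2}\ge(\mathbb EW)^{-3}\,\frac{1+\|r\|^2}{D_r^2}.$$

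Remove the conditioning and change the law of $U_0$ to $P$. The excess is at most
$$-c\,\bar{\mathbb E}\frac1D+C\,\bar{\mathbb E}\frac{1+\|Z_0\|^2}{D^2},$$
with constants that do not depend on $m$. Under $\bar{\mathbb E}$ the vectors $Z_0,\dots,Z_m$ are i.i.d., so
$$\bar{\mathbb E}\frac{1+\|Z_0\|^2}{D^2}=\frac1{m+1}\bar{\mathbb E}\frac{D+1}{D^2}\le\frac2{m+1}\bar{\mathbb E}\frac1D.$$
For large $m$, the excess is thus at most $-(c/2)\bar{\mathbb E}D^{-1}$. Finally, $D\le m\prod_{k=0}^m(1+\|Z_k\|^2)$ gives $\bar{\mathbb E}D^{-1}\ge q^{m+1}/m$. ∎

### C.2 Proof of Lemma A.2

Condition on $(U_k,a_k)$ and drop the index $k$. Then $V$ has mean $\delta$ and variance at most $C(1+\delta)$. Let $Y$ be $V$ clipped to $[-J,J]$, with $J\ge1$.

- If $\delta\le J/2$, then $|\mathbb EY-\delta|\le\mathbb E[|V-\delta|\mathbf 1\{|V-\delta|>J/2\}]\le C(1+\delta)/J$.
- If $J/2<\delta\le2J$, then $|\mathbb EY-\delta\wedge J|\le\mathbb E|V-\delta|\le C\sqrt J$.
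- If $\delta>2J$, then $|\mathbb EY-J|\le2J\,\mathbb P(|V-\delta|>\delta/2)\le C$.

In all cases $\mathbb EY^2\le C\{1+J(\delta\wedge J)\}$. Removing the conditioning, for all sufficiently large $J$,
$$|\mathbb EY-\mu(J)|\le\frac{\mu(J)}2+\frac y8,\qquad\mathbb EY^2\le CJ\{\mu(J)+y\}.$$
In case (a), this gives $\mathbb EY-y\ge7\mu(J)/32$. In case (b), it gives $y-\mathbb EY\ge y/2$. Bernstein's inequality for variables bounded by $J$ yields both claims. ∎

### C.3 Proof of Lemma A.3

We may assume $H_\theta(s_j)<\infty$. All sums and counts over $k$ run over $\mathcal I_1$. We use the following consequence of Jensen's inequality. If $\mathbb Ee^{\Psi(f)}\le1$ for every $f$, then for every data-dependent $\check f$,
$$\mathbb E[\Psi(\check f)-\Delta(\check f)]\le\log\sum_fe^{-\Delta(f)}\mathbb Ee^{\Psi(f)}\le0.\tag{9}$$

**Error on the observed domains.** Put
$$D(f)=\sum_k\|(f-\theta)(U_k)\|^2,\qquad\ell(f)=D(f)-2\sum_k(\bar Z_k-\theta(U_k))^\top(f-\theta)(U_k).$$
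By Assumption 3.3, (9) applies to $\Psi=\eta\bar n(D/2-\ell)$. The function $\hat f$ minimizes $\eta\bar n\ell+\Delta$. Comparing it with the function that attains $H_\theta(s_j)$ gives
$$\mathbb ED(\hat f)\le2Ns_j^2+\frac{2H_\theta(s_j)}{\eta\bar n}.\tag{10}$$

**Failure probability at each scale.** For $i\le j$, define
$$p_i(f)=P(\|f-\theta\|>3s_i),\qquad F_i(f)=\#\{k:\|(f-\theta)(U_k)\|>3s_i\},\qquad B_i=\#\{k:\|(\hat f-\theta)(U_k)\|>s_i\}.$$
Since $F_i(f)$ is binomial, $\mathbb Ee^{-F_i(f)}\le e^{-Np_i(f)/2}$. So (9) applies to $\Psi=Np_i/2-F_i$.

By the triangle inequality, the minimized criterion for $\hat f_i$ is at least $F_i(\hat f_i)+\Delta(\hat f_i)-B_i$. By comparison with the function that attains $H_\theta(s_i)$, it is at most $B_i+H_\theta(s_i)$. Hence
$$\mathbb Ep_i(\hat f_i)\le\frac2N\{H_\theta(s_i)+2\mathbb EB_i\}.\tag{11}$$

**Combining the scales.** Say that level $i$ fails at $u$ if $\|\hat f_i(u)-\theta(u)\|>3s_i$. Suppose that none of the levels $0,\dots,i$ fails at $u$. By induction, each projection ball up to level $i$ contains $\theta(u)$, and $\|h_i(u)-\theta(u)\|\le3s_i$. Later steps move the estimate by at most $6s_i$ in total, so $\|h(u)-\theta(u)\|\le9s_i$.

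Considering the first level that fails, we obtain
$$\big(\|h(u)-\theta(u)\|\wedge2s_0\big)^2\le81s_j^2+324\sum_{i\le j}s_i^2\,\mathbf 1\{\text{level }i\text{ fails at }u\}.$$
Integrate and apply (11). Summing a geometric series for each $k$ gives $\sum_is_i^2B_i\le\frac43D(\hat f)$. The lemma now follows from (10) and $N\asymp K$. ∎

### C.4 Proof of Lemma A.4

This is Assouad's argument. Average the risk over $\omega$. Fix $i$, the other coordinates of $\omega$, and a target identifier $u$ with $\phi_i(u)\ne0$. We compare $\omega_i=0$ with $\omega_i=1$.

The Hellinger affinity of the two target samples is at least $e^{-n_0\epsilon^2/8}\ge e^{-1/8}$. That of each source is at least $1-z$, where $z=\lambda(1\wedge\bar n\epsilon^2)\le\frac12\wedge\frac1K$. The total affinity is therefore at least $e^{-1/8}/4$. The integral of the minimum of the two densities is at least half its square.

Since $a^2+(a-\phi_i(u))^2\ge\phi_i(u)^2/2$ for every real $a$, the two conditional risks average to at least $c\phi_i(u)^2$. Integrate over $u$ and sum over $i$. If $\mathcal D_0$ is not used, the target factor is absent. ∎
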